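\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}
\newtheorem{exa}{Example}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\proj}{\operatorname{proj}_{\mathcal{U}}}
\newcommand{\errm}{\operatorname{errm}}

\title{A Short Convergence Proof for the Polytopic Superset Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear robust optimization seeks decisions that stay feasible for every
parameter in an uncertainty set. The polytopic superset algorithm of Li, Kim,
and Leyffer encloses that set in polytopes and shrinks them with three types of
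cutting planes. Its original convergence proof argues by contradiction, with a
separation estimate for each type. We replace these estimates by one
inequality: if a point survives a cut, then its reflection through the point
that generated the cut has at least twice the violation of the generating
point. At an accumulation point the violation is therefore at least twice
itself, so there is none. The coefficients of the cut do not appear in the
inequality. Unlike the classical cutting plane arguments, the proof thus needs
neither a bound on them nor their convergence. We obtain every conclusion of
the convergence theorem, for any mixture of the cuts, and the error measure
tends to zero along the whole sequence. For one type of cut, the original proof
tacitly uses a multiplier condition. We state it and show that the theorem is
false without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

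This note concerns nonlinear robust optimization problems in which the
uncertain parameter enters the constraint affinely:
\begin{equation}\label{eq:nro}
  \min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad
  c(x,u):=u^\top h(x)-b(x)\le 0,\quad\forall u\in\cU.
\end{equation}
Here $f,b:\R^n\to\R$ and $h:\R^n\to\R^p$. The uncertainty set is
$\cU=\{u\in\R^p: g(u)\le 0\}$ with $g:\R^p\to\R^m$, and $\cF$ is the set of
feasible $x$. The standing hypotheses are those of Li, Kim, and
Leyffer~\cite{LKL}.

\begin{assmp}\label{as:data}
The data of \eqref{eq:nro} have three properties:
\begin{enumerate}
  \item Each component of $g$ is a convex $C^1$ function.
  \item The maps $f$, $h$, and $b$ are $C^1$.
  \item $\cU$ is a nonempty compact set, and $\cF$ is a bounded set.
\end{enumerate}
\end{assmp}

\begin{rmk}
It follows that $\cU$ is convex. Also, $\cF$ is defined by nonstrict
inequalities between continuous functions, so it is closed and hence compact.
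\end{rmk}

Exchange methods such as that of Mutapcic and Boyd~\cite{MB} replace $\cU$ by
finite subsets, and their iterates may be infeasible. The superset algorithm
of~\cite{LKL} replaces $\cU$ by polytopes that contain it, which keeps the
iterates $x_k$ feasible. Each subproblem also yields a parameter $u_k$, and a
cutting plane removes $u_k$ if it lies outside $\cU$. The main result
of~\cite{LKL}, Theorem~3 together with Proposition~3, says that along a
subsequence $u_k$ tends to a point of $\cU$, $x_k$ tends to a point of $\cF$,
and the error in the first-order conditions tends to zero.

The proof in~\cite{LKL} adapts the separation argument of Kelley~\cite{Kelley}
to each of three cuts. We know of no other proof written for this algorithm.
The general theory of cutting plane methods, however, offers a shorter route by
passing to the limit in the cuts; see Zangwill~\cite{Zangwill}, Eaves and
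Zangwill~\cite{EZ}, Luenberger~\cite{Luenberger}, and Horst and Tuy~\cite{HT},
who also treat cuts built at projections. This limit argument is the closest
earlier work, and we take it as the benchmark.

The contribution of this note is to eliminate the cut before taking the limit.
Let $\varphi$ be either $g$ or the distance to $\cU$, according to the type of
cut. Every point $u$ that survives the cut generated by $u_k$ satisfies
\[
  2\varphi(u_k)\le\varphi(2u_k-u).
\]
An accumulation point $u^*$ of $\{u_k\}$ survives every cut. Hence
$2\varphi(u^*)\le\varphi(u^*)$, which means $u^*\in\cU$. Testing the cuts at an
accumulation point is part of the classical limit argument. Analyzing a
supporting cut through a second function that describes the same set is an idea
found in Serrano, Schwarz, and Gleixner~\cite{SSG}, who use the gauge function.
The reflection step is what we add.

Section~\ref{sec:background} recalls the error measure and the two classical
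arguments. Section~\ref{sec:alg} describes the algorithm and proves the
reflection inequality, and Section~\ref{sec:conv} derives the convergence
theorem. No result of~\cite{LKL} is assumed. Section~\ref{sec:ex} tests the
hypotheses on small examples, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:background}

Norms are Euclidean, vector inequalities are componentwise, and
$[t]^+=\max\{t,0\}$. The columns of $\nabla g$ and $\nabla h$ are the gradients
of the components. We write $\proj(w)$ for the point of $\cU$ nearest to $w$,
and $\delta(w)=\|w-\proj(w)\|$ for the distance to $\cU$. Like $g$, the
function $\delta$ is continuous and describes the uncertainty set:
$\cU=\{u:\delta(u)\le 0\}$. The projection $z=\proj(w)$ satisfies the usual
variational inequality
\begin{equation}\label{eq:vi}
  (w-z)^\top(y-z)\le 0,\quad\forall y\in\cU.
\end{equation}

\subsection{Stationarity in Robust Optimization}

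For a point $x$, a finite set $A\subset\R^p$, and multipliers
$\lambda=(\lambda_u)_{u\in A}$, the error measure of~\cite{LKL} is
\begin{equation}\label{eq:errm}
\begin{split}
  \errm(x,\lambda,A)={}&
  \Big\|\nabla f(x)+\sum_{u\in A}\lambda_u\nabla_x c(x,u)\Big\|
  +\Big[\max_{u\in\cU}c(x,u)\Big]^+\\
  &+\sum_{u\in A}\Big([-\lambda_u]^+ +|c(x,u)|+\delta(u)\Big).
\end{split}
\end{equation}
The point $x$ is \emph{stationary} if \eqref{eq:errm} vanishes for some $A$ and
$\lambda$. It satisfies the \emph{Mangasarian--Fromovitz constraint
qualification} (MFCQ) if, for some $s\in\R^n$,
\begin{equation}\label{eq:mfcq}
  c(x,u)+s^\top\nabla_x c(x,u)<0,\quad\forall u\in\cU.
\end{equation}

\subsection{Classical Cutting Plane Arguments}\label{sec:classical}

We recall these arguments only for comparison. Both start from the fact that
later points satisfy earlier cuts.

The \emph{separation argument}~\cite{Kelley,LKL} supposes that the violations
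stay above some $r>0$. A uniform bound $L$ on the slopes of the cuts then keeps
the points $u_k$ at least $r/L$ apart, which is impossible in a compact set.

The \emph{limit argument}~\cite{Zangwill,Luenberger,HT} takes a convergent
subsequence and passes to the limit in the cut inequalities. Because the cut
changes with $k$, its coefficients must be controlled. One shows that they are
bounded, or that the map from points to cuts is continuous or closed.

\section{The Superset Algorithm}\label{sec:alg}

Sections~\ref{sec:loop} and~\ref{sec:ref} recall the iteration of~\cite{LKL}
and its subproblem. Section~\ref{sec:cuts} lists the cuts and proves the
reflection inequality. Section~\ref{sec:term} evaluates the error measure at an
iterate.

\subsection{Main Loop}\label{sec:loop}

The main loop starts from a polytope $\cS_0\supseteq\cU$. In~\cite{LKL} this is
a box, possibly trimmed by a feasibility restoration phase; its origin plays no
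role here. Iteration $k=0,1,\dots$ holds a polytope
$\cS_k=\{u:B_ku\le d_k\}$ and has three steps.
\begin{enumerate}
  \item \textbf{Subproblem.} Compute a Karush--Kuhn--Tucker (KKT) point of
  \eqref{eq:sub}, and from it the triple $(x_k,\lambda_k,u_k)$.
  \item \textbf{Update.} Obtain $\cS_{k+1}$ from $\cS_k$ by adding one of the
  cuts \eqref{eq:K}, \eqref{eq:E}, \eqref{eq:G}. The type may change with $k$.
  \item \textbf{Test.} Stop if $\errm(x_k)\le\epsilon$.
\end{enumerate}

\subsection{Reformulated Subproblem}\label{sec:ref}

The subproblem is \eqref{eq:nro} with $\cS_k$ in place of $\cU$ and with the
robust constraint written in dual form:
\begin{equation}\label{eq:sub}
  \min_{x,\gamma}\ f(x)\quad\text{s.t.}\quad
  \gamma^\top d_k\le b(x),\quad B_k^\top\gamma=h(x),\quad\gamma\ge 0.
\end{equation}
Let $\lambda_k$ and $v_k$ be the multipliers of the first two constraints. The
multiplier of $\gamma\ge0$ is then $\lambda_kd_k-B_kv_k$, and the KKT
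conditions at $(x_k,\gamma_k)$ read
\begin{subequations}\label{eq:kkt}
\begin{align}
  &\nabla f(x_k)+\nabla h(x_k)v_k-\lambda_k\nabla b(x_k)=0,\label{eq:kkt1}\\
  &\gamma_k^\top d_k\le b(x_k),\quad B_k^\top\gamma_k=h(x_k),\quad
   \gamma_k\ge0,\label{eq:kkt2}\\
  &B_kv_k\le\lambda_kd_k,\quad\lambda_k\ge0,\label{eq:kkt3}\\
  &\gamma_k^\top B_kv_k=\lambda_k\gamma_k^\top d_k=\lambda_kb(x_k).
   \label{eq:kkt4}
\end{align}
\end{subequations}
The algorithm sets $u_k=v_k/\lambda_k$ if $\lambda_k>0$ and takes any
$u_k\in\cU$ if $\lambda_k=0$. As in~\cite{LKL}, a run of the algorithm
presupposes a solution of \eqref{eq:kkt} in each iteration, since $u_k$ is
otherwise undefined.

\subsection{Cuts and Reflection}\label{sec:cuts}

Let $z_k=\proj(u_k)$. The three cuts are the following conditions on $u$:
\begin{align}
  g(u_k)+\nabla g(u_k)^\top(u-u_k)&\le0
    &&\text{(Kelley's cut),}\label{eq:K}\\
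  g(z_k)+\nabla g(z_k)^\top(u-z_k)&\le0
    &&\text{(Euclidean projection cut),}\label{eq:E}\\
  (u_k-z_k)^\top(u-z_k)&\le0
    &&\text{(gradient-free cut).}\label{eq:G}
\end{align}
Every $u\in\cU$ satisfies the first two by convexity of $g$, and the third by
\eqref{eq:vi}. Thus $\cS_0\supseteq\cS_1\supseteq\dots\supseteq\cU$, and all
these sets are compact.

For cut \eqref{eq:E}, the proof in~\cite[Eq.~(28)]{LKL} invokes the KKT
conditions of the projection problem. They do not follow from
Assumption~\ref{as:data}, so we record them.

\begin{assmp}\label{as:mult}
In each iteration that uses \eqref{eq:E}, there is a vector $\eta_k\ge0$ with
$\nabla g(z_k)\eta_k=u_k-z_k$ and $\eta_k^\top g(z_k)=0$.
\end{assmp}

This holds, for instance, if $g(u)<0$ for some $u$ (Slater's condition). It is
vacuous for runs that use only \eqref{eq:K} and \eqref{eq:G}.
Example~\ref{ex:mult} shows that the convergence theorem is false without it.

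\begin{prop}[Reflection inequality]\label{prop:reflect}
Let $\varphi_k=g$ if iteration $k$ uses Kelley's cut, and $\varphi_k=\delta$
otherwise. Under Assumptions~\ref{as:data} and~\ref{as:mult},
\begin{equation}\label{eq:reflect}
  2\varphi_k(u_k)\le\varphi_k(2u_k-u),\quad\forall u\in\cS_{k+1}.
\end{equation}
\end{prop}

\begin{proof}
Write $w=2u_k-u$. If $u$ satisfies \eqref{eq:K}, then convexity gives
\[
  g(w)\ge g(u_k)-\nabla g(u_k)^\top(u-u_k)\ge 2g(u_k).
\]
For the other two cuts, $u$ satisfies \eqref{eq:G}, because \eqref{eq:G} is
\eqref{eq:E} multiplied by $\eta_k^\top$. Put $a=u_k-z_k$ and $y=\proj(w)$. By
the Cauchy--Schwarz inequality, \eqref{eq:G}, and \eqref{eq:vi},
\[
  \|a\|\,\delta(w)\ge a^\top(w-y)
  =2\|a\|^2-a^\top(u-z_k)-a^\top(y-z_k)\ge2\|a\|^2.
\]
Hence $\delta(w)\ge2\|a\|=2\delta(u_k)$, which is also true when $a=0$.
\end{proof}

\subsection{Termination Criterion}\label{sec:term}

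The quantity $\errm(x_k)$ is \eqref{eq:errm} at $x_k$, with $A=\{u_k\}$ and
multiplier $\lambda_k$ if $\lambda_k>0$. If $\lambda_k=0$, the arbitrary point
$u_k$ need not be active, so we take $A=\emptyset$. The next proposition is a
compact form of Theorem~2 and Eq.~(21) of~\cite{LKL}.

\begin{prop}\label{prop:errm}
Every iterate satisfies $x_k\in\cF$, $u_k\in\cS_k$, and
\begin{equation}\label{eq:foc}
  \nabla f(x_k)+\lambda_k\nabla_xc(x_k,u_k)=0,\qquad\lambda_kc(x_k,u_k)=0.
\end{equation}
Consequently, $\errm(x_k)=\delta(u_k)=\|u_k-z_k\|$.
\end{prop}

\begin{proof}
For $u\in\cU\subseteq\cS_k$, \eqref{eq:kkt2} gives
$u^\top h(x_k)=\gamma_k^\top B_ku\le\gamma_k^\top d_k\le b(x_k)$, so
$x_k\in\cF$. If $\lambda_k>0$, then $u_k\in\cS_k$ by \eqref{eq:kkt3}. If
$\lambda_k=0$, then $u_k\in\cU\subseteq\cS_k$, and $B_kv_k\le0$ forces $v_k=0$
because $\cS_k$ contains no ray. In both cases $v_k=\lambda_ku_k$. Substituting
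this and $B_k^\top\gamma_k=h(x_k)$ into \eqref{eq:kkt1} and \eqref{eq:kkt4}
gives \eqref{eq:foc}. Only the term $\delta(u_k)$ can remain in
\eqref{eq:errm}; when $\lambda_k=0$, both $\errm(x_k)$ and $\delta(u_k)$ are
zero.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

Throughout this section, Assumptions~\ref{as:data} and~\ref{as:mult} hold and
the stopping test is switched off, so the sequence of iterates is infinite. The
following proposition and theorem contain Proposition~3 and Theorem~3
of~\cite{LKL}.

\begin{prop}\label{prop:limit}
The sequence $\{u_k\}$ has a convergent subsequence, and the limit of every
convergent subsequence lies in $\cU$.
\end{prop}

\begin{proof}
The first claim holds because $\cS_0$ is compact. Let $u_k\to u^*$ along an
infinite index set $K$. Each closed set $\cS_{k+1}$ contains all $u_t$ with
$t>k$, so it contains $u^*$. One of the functions $g$ and $\delta$, call it
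$\varphi$, equals $\varphi_k$ for infinitely many $k\in K$. For these $k$,
\eqref{eq:reflect} gives
\[
  2\varphi(u_k)\le\varphi(2u_k-u^*).
\]
Both arguments tend to $u^*$, so $2\varphi(u^*)\le\varphi(u^*)$. Thus
$\varphi(u^*)\le0$, that is, $u^*\in\cU$.
\end{proof}

\begin{thm}\label{thm:main}
Let $u_k\to u^*$ along an infinite index set $K$. Then:
\begin{enumerate}
  \item $\|z_k-u_k\|=\errm(x_k)\to0$ along the whole sequence. In particular,
  for every $\epsilon>0$ the stopping test is met after finitely many
  iterations.
  \item $z_k\to u^*$ along $K$.
  \item Along some infinite subset of $K$, $x_k$ tends to a point $x^*\in\cF$
  and $\errm(x_k)\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
The bounded sequence $\{u_k\}$ has all its accumulation points in $\cU$, where
the continuous function $\delta$ vanishes. Hence $\delta(u_k)\to0$, which is
conclusion~1 by Proposition~\ref{prop:errm}. Conclusion~2 follows from
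conclusion~1. So does conclusion~3, since every $x_k$ lies in the compact
set~$\cF$.
\end{proof}

This completes the proof of the convergence theorem. Li, Kim, and Leyffer
interpret conclusion~3 as convergence to a stationary, or optimal, solution.
For the limit point itself, these readings need further hypotheses
(Examples~\ref{ex:mfcq} and~\ref{ex:convex}). The usual ones suffice.

\begin{cor}\label{cor:stat}
Every accumulation point $x^*$ of $\{x_k\}$ that satisfies MFCQ is stationary.
If, in addition, $f$ and $c(\cdot,u)$ are convex for all $u\in\cU$, then $x^*$
is a global minimizer of \eqref{eq:nro}.
\end{cor}

\begin{proof}
Pass to a subsequence with $(x_k,u_k)\to(x^*,u^*)\in\cF\times\cU$, and take $s$
from \eqref{eq:mfcq} at $x^*$. By \eqref{eq:foc},
\[
  \lambda_k\big[c(x_k,u_k)+s^\top\nabla_xc(x_k,u_k)\big]=-s^\top\nabla f(x_k).
\]
The bracket has a negative limit, so $\lambda_k$ tends to some
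$\lambda^*\ge0$. Then \eqref{eq:foc} holds at $(x^*,\lambda^*,u^*)$, and $x^*$
is stationary. In the convex case $x^*$ minimizes $f+\lambda^*c(\cdot,u^*)$, so
$f(x)\ge f(x)+\lambda^*c(x,u^*)\ge f(x^*)$ for all $x\in\cF$.
\end{proof}

\begin{rmk}
Relative to the separation argument of~\cite{LKL}, the proof drops the
contradiction, the threshold $r$, the Lipschitz constant, the radius of
$\cS_0$, and the three pairwise distance estimates. Relative to the limit
argument of Section~\ref{sec:classical}, which is already short, it drops one
ingredient: control of the cut coefficients. No bound on $\nabla g$ and no
continuity of $\nabla g$ or $\proj$ is used. The limit is taken in a fixed
continuous function, and \eqref{eq:reflect} rests on the same two inequalities
that make the cuts valid. In particular, for cuts \eqref{eq:K} and \eqref{eq:G}
the proof applies unchanged to a nonsmooth convex $g:\R^p\to\R^m$, with
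arbitrary subgradients in \eqref{eq:K}.
\end{rmk}

\section{Examples}\label{sec:ex}

The examples are not needed for the proof. They show that neither
Assumption~\ref{as:mult} nor the hypotheses of Corollary~\ref{cor:stat} can be
omitted. Each has $n=p=m=1$ and $\cU=[-1,1]$, and each satisfies
Assumption~\ref{as:data}. The subproblems are solved globally, and
\eqref{eq:kkt} holds with $v_k=\lambda_ku_k$ and with $\gamma_k$ supported on
an inequality that defines the right endpoint of $\cS_k$.

\begin{exa}[No projection multipliers]\label{ex:mult}
Let $g(u)=([\,|u|-1]^+)^2$, $f(x)=-x$, $h(x)=x$, $b(x)=1$, and $\cS_0=[-2,2]$.
The subproblem gives $(x_0,\lambda_0,u_0)=(1/2,1/2,2)$, so $z_0=1$. Since
$g(1)=g'(1)=0$, cut \eqref{eq:E} reads $0\le0$. With this cut, $u_k=2$ and
$\errm(x_k)=1$ for all $k$. Tamm and Kronqvist~\cite{TK} discuss the analogous
stalling in outer approximation for mixed-integer programs.
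\end{exa}

\begin{exa}[No MFCQ]\label{ex:mfcq}
Let $g(u)=u^2-1$, $f(x)=-x$, $h(x)=1$, and $b(x)=1-x^3-x^4$, so that
$\cF=[-1,0]$. The function $b$ is strictly decreasing on $[-3/4,\infty)$, with
$b(-3/4)>1.1$ and $b(0)=1$. If $\cS_k=[-1,\sigma_k]$ with $1<\sigma_k\le1.1$,
then $x_k$ is the solution of $b(x)=\sigma_k$ in $(-3/4,0)$, with
$\lambda_k=-1/b'(x_k)>0$ and $u_k=\sigma_k$. Kelley's cut gives
$\sigma_{k+1}=(\sigma_k+1/\sigma_k)/2$. Starting from $\sigma_0=1.1$, we get
$\sigma_k\downarrow1$ and $x_k\to0$. The limit is not stationary, because
$f'(0)=-1$ and $\nabla_xc(0,u)=0$ for every $u$.
\end{exa}

\begin{exa}[No convexity]\label{ex:convex}
Let $g(u)=u^2-1$, $f(x)=-(x-1/8)^2$, $h(x)=x$, $b(x)=1$, and $\cS_0=[-2,1]$.
The subproblem minimizes $f$ over $[-1/2,1]$ and gives
$(x_0,\lambda_0,u_0)=(1,7/4,1)$. No cut changes $\cS_0$, so $x_k=1$ for all
$k$, and MFCQ holds there with $s=-1$. However, $\cF=[-1,1]$ and $f(-1)<f(1)$.
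\end{exa}

\section{Conclusion}\label{sec:concl}

The convergence theorem of Li, Kim, and Leyffer follows from one reflection
inequality, evaluated at an accumulation point. The argument covers any mixture
of the three cuts, under the hypotheses that the original proof uses, and shows
that the whole sequence of errors tends to zero.

The proof relies on keeping all cuts. Topkis~\cite{Topkis} gives conditions
under which classical cutting plane methods may discard inactive ones, and
similar rules for the superset algorithm would be a natural next step.

\begin{thebibliography}{99}

\bibitem{LKL}
Li, B., Kim, K., Leyffer, S.: Polytopic superset algorithm for nonlinear robust
optimization. arXiv:2302.12306 (2023)

\bibitem{MB}
Mutapcic, A., Boyd, S.: Cutting-set methods for robust convex optimization with
pessimizing oracles. Optim. Methods Softw. \textbf{24}(3), 381--406 (2009)

\bibitem{Kelley}
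Kelley, J.E., Jr.: The cutting-plane method for solving convex programs.
J. Soc. Indust. Appl. Math. \textbf{8}(4), 703--712 (1960)

\bibitem{Zangwill}
Zangwill, W.I.: Nonlinear Programming: A Unified Approach. Prentice-Hall,
Englewood Cliffs (1969)

\bibitem{EZ}
Eaves, B.C., Zangwill, W.I.: Generalized cutting plane algorithms.
SIAM J. Control \textbf{9}(4), 529--542 (1971)

\bibitem{Luenberger}
Luenberger, D.G.: Linear and Nonlinear Programming, 2nd edn. Addison-Wesley,
Reading (1984)

\bibitem{HT}
Horst, R., Tuy, H.: Global Optimization: Deterministic Approaches, 3rd edn.
Springer, Berlin (1996)

\bibitem{SSG}
Serrano, F., Schwarz, R., Gleixner, A.: On the relation between the extended
supporting hyperplane algorithm and Kelley's cutting plane algorithm.
arXiv:1905.08157 (2019)

\bibitem{TK}
Tamm, E., Kronqvist, J.: Separation, constraint qualifications, and cycling in
outer approximation. arXiv:2606.26897 (2026)

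\bibitem{Topkis}
Topkis, D.M.: Cutting-plane methods without nested constraint sets.
Oper. Res. \textbf{18}(3), 404--413 (1970)

\end{thebibliography}

\end{document}
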